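\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Sharp Feasibility Rates of Augmented Primal-dual Gradient Algorithms for Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the continuous-time augmented primal-dual gradient algorithm approaches an affine constraint set when the objective is only convex. Suppose that the constraint matrix has full row rank, that a solution exists, and that the gradient and the $k$th derivative of the objective are globally Lipschitz. If the feasible set has dimension at least two, the constraint violation is $o(t^{-3/2+1/(2k)})$. If it is a line, the violation is $o(t^{-1})$ for $k=1$ and $o(t^{-3/2})$ for $k\ge2$. For every such constraint matrix and every positive penalty, we construct examples showing that none of these rates can be improved. The same exponents give the worst case over $\mu$-strongly convex objectives up to times of order $1/\mu$. The upper bounds also apply to the consensus error in distributed optimization over connected undirected graphs.
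\end{abstract}

\section{Introduction}
Primal-dual gradient dynamics \cite{ahu} and the augmented Lagrangian \cite{hestenes,powell} are standard tools for constrained optimization, and much recent work concerns their speed. Exponential convergence holds for smooth strongly convex objectives with linearly independent affine constraints \cite{qu,dhingra}, and under several weaker curvature conditions \cite{chen,ozaslan}. Li and Nagahara \cite{li} showed that equality constraints can replace part of the curvature. For the augmented algorithm, strong convexity is needed only along the feasible directions, and it is not needed at all if the feasible set is a point. An extension to affine inequalities appears in \cite{lizhu}.

Less is known when the objective is only convex. The augmented dynamics still converge \cite{ozaslan}, and rates for time averages are available for closely related systems \cite{niederlander,bcl}. Rates for the constraint violation at the current time have been obtained by changing the dynamics, with time-varying preconditioners \cite{luo,apidopoulos} or with inertia and vanishing damping \cite{botnguyen}. For unconstrained convex gradient flows, the $O(1/t)$ bound on the velocity is classical \cite{brezis}, and slowly or irregularly converging examples are constructed in \cite{siegel,bolte}. To our knowledge, the sharp rate for the constraint violation of the unmodified augmented algorithm has not been determined.

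This work asks how much of the conclusion of \cite{li} the constraints deliver by themselves. If the objective does not couple the feasible directions with their orthogonal complement, then \cite{li} implies that the state approaches the feasible set exponentially fast, without any strong convexity. We show that coupling reduces this to a power law, and we find the exact exponent. We consider solvable convex problems with linearly independent equality constraints, a Lipschitz gradient and a Lipschitz $k$th derivative. When the feasible set has dimension at least two, the exponents for $k=1,2,3,4,\dots$ are
\[
1,\quad \tfrac54,\quad \tfrac43,\quad \tfrac{11}{8},\quad\dots,\quad \tfrac32-\tfrac1{2k},\quad\dots,
\]
and the limiting rate $O(t^{-3/2})$ can fail even for a $C^\infty$ objective. When the feasible set is a line, the exponent jumps from $1$ to $3/2$ at $k=2$. The upper bound for $k=1$ follows from energy estimates. The main work lies in the upper bounds for $k\ge2$ and in the matching examples.

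Notation: The Euclidean norm and the induced norms of matrices and multilinear forms are written $\|\cdot\|$, and $D^kf$ is the $k$th derivative of $f$. The norm $\|f\|_{C^k}$ is the largest value of $\|D^if\|$, $0\le i\le k$, on the set under consideration. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\otimes$ for the Kronecker product. The letters $c$ and $C$ denote positive constants that may change from line to line. Symbols introduced in a proof are local to it.

\section{Preliminaries}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n} f(x)\qquad\text{subject to } Tx=b,
\end{equation}
where $T\in\mathbb R^{m\times n}$ and $1\le m<n$, under the following assumptions.

\begin{assumption}\label{as:convex}
The function $f$ is convex and differentiable, and $\nabla f$ is $l$-Lipschitz on $\mathbb R^n$.
\end{assumption}
\begin{assumption}\label{as:rank}
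There are $\kappa_2\ge\kappa_1>0$ with $\kappa_1I\preceq TT^\top\preceq\kappa_2I$.
\end{assumption}
\begin{assumption}\label{as:sol}
Problem \eqref{eq:problem} has a minimizer $x^*$.
\end{assumption}
\begin{assumption}\label{as:smooth}
For an integer $k\ge1$, the derivative $D^kf$ exists and is $M$-Lipschitz on $\mathbb R^n$.
\end{assumption}

For $k=1$, Assumption~\ref{as:smooth} follows from Assumption~\ref{as:convex} with $M=l$. Let $d=n-m$ be the dimension of the feasible set, and let $P$ be the orthogonal projection onto $\ker T$. In coordinate-free form, the additional hypothesis of \cite{li} is the following.

\begin{definition}\label{def:partial}
The function $f$ is \emph{$\mu$-partially strongly convex}, where $\mu>0$, if
\[
(\nabla f(x)-\nabla f(x'))^\top(x-x')\ge\mu\|P(x-x')\|^2\quad\text{for all }x,x'\in\mathbb R^n.
\]
\end{definition}

We do not assume this property. Our rates are expressed by the following exponent.

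\begin{definition}
For integers $k,d\ge1$, let
\[
\gamma(k,d)=
\begin{cases}
\dfrac32 & \text{if } d=1\text{ and }k\ge2,\\[2mm]
\dfrac32-\dfrac1{2k} & \text{otherwise}.
\end{cases}
\]
\end{definition}

\section{Augmented Primal-dual Algorithm}
For a penalty $\alpha>0$, the algorithm is
\begin{equation}\label{eq:alg}
\dot x=-\nabla f(x)-T^\top\lambda-\alpha T^\top(Tx-b),\qquad \dot\lambda=Tx-b.
\end{equation}
Assumptions~\ref{as:convex}--\ref{as:sol} are in force in this section and the next. In both sections, $c$ and $C$ depend only on $l,\alpha,\kappa_1,\kappa_2$ and $k$.

Let $\lambda^*$ satisfy $\nabla f(x^*)+T^\top\lambda^*=0$, and let $R$ be the distance from $(x(0),\lambda(0))$ to $(x^*,\lambda^*)$. Define
\[
F(x)=f(x^*+x)-f(x^*)-\nabla f(x^*)^\top x+\tfrac\alpha2\|Tx\|^2 .
\]
This function is convex and nonnegative, $F(0)=0$, and $\nabla F$ is Lipschitz with constant $\bar l=l+\alpha\kappa_2$. Moving $(x^*,\lambda^*)$ to the origin gives the error system
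\begin{equation}\label{eq:err}
\dot x=-\nabla F(x)-T^\top\lambda,\qquad \dot\lambda=y:=Tx,
\end{equation}
whose output $y$ is the constraint violation. Solutions $z=(x,\lambda)$ are unique and global, and $\dot z$ is locally Lipschitz.

Put $g(t)=\nabla F(x(t))$ and $\phi=\dot x^\top\dot g$. For almost every $t$,
\begin{equation}\label{eq:diss}
\frac{d}{dt}\frac12\|\dot z\|^2=-\phi,\qquad \alpha\|\dot y\|^2\le\phi,\qquad \|\dot g\|^2\le\bar l\phi .
\end{equation}
The identity follows by differentiating \eqref{eq:err}. The inequalities follow by applying monotonicity of $\nabla f$ and co-coercivity of $\nabla F$ to difference quotients. In particular, $\|\dot z\|$ is nonincreasing. We first show that the dissipation $\phi$ controls the output.

\begin{lemma}\label{lem:obs}
For every interval $J\subset[0,\infty)$ of length at least one,
\[
\sup_J\|y\|^2+\int_J\|y\|^2\le C\int_J\phi .
\]
\end{lemma}
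\begin{proof}
Let $J$ have length one. Take a translate $\chi$ of a fixed smooth nonnegative function of integral one, supported inside $J$, and put $\bar y=\int\chi y$. Integrating $\ddot y+TT^\top y=-T\dot g$ against $\chi$ gives
\[
TT^\top\bar y=\int\dot\chi\,\dot y-T\int\chi\,\dot g .
\]
Also $\|y-\bar y\|\le\int_J\|\dot y\|$ on $J$. The claim now follows from \eqref{eq:diss} and the Cauchy--Schwarz inequality. A longer interval is covered by unit subintervals that overlap at most twice.
\end{proof}

The next lemma is a primal-dual counterpart of the velocity estimate for gradient flows in \cite{brezis}.

\begin{lemma}\label{lem:vel}
We have
\begin{equation}\label{eq:mean}
\int_0^\infty(1+t)\|\dot z\|^2dt+\int_0^\infty(1+t)^2\|y\|^2dt\le CR^2 .
\end{equation}
Moreover, $\|\dot z(t)\|\le CR/(1+t)$ and $t\|\dot z(t)\|\to0$.
\end{lemma}
\begin{proof}
Convexity gives $\frac{d}{dt}\frac12\|z\|^2=-x^\top\nabla F(x)\le-F(x)$. Hence $\|z\|\le R$ and $\int_0^\infty F(x)\,dt\le R^2/2$. Let $E=\|\dot z\|^2$ and $\mathcal L=F(x)+\lambda^\top y$. Then
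\[
E(0)\le CR^2,\qquad |\mathcal L|\le CR^2,\qquad E=2\|y\|^2-\dot{\mathcal L}.
\]
Summing Lemma~\ref{lem:obs} over unit intervals and integrating by parts, we obtain
\begin{equation}\label{eq:boot}
\int_0^\infty(1+t)^i\|y\|^2\le C\int_0^\infty(1+t)^i\phi\le CE(0)+Ci\int_0^\infty(1+t)^{i-1}E
\end{equation}
for $i=0,1,2$, where the last term is absent for $i=0$. The case $i=0$ gives $\int_0^\infty E\le CR^2$. The case $i=1$ then gives $\int_0^\infty t\|y\|^2\le CR^2$. Since $F\ge0$ and $\lambda^\top y=\frac12\frac d{dt}\|\lambda\|^2$,
\[
\int_0^stE\,dt=2\int_0^st\|y\|^2dt+\int_0^s\mathcal L\,dt-s\mathcal L(s)\le CR^2-\frac s2\frac d{ds}\|\lambda(s)\|^2 .
\]
The lower limit of $-s\frac d{ds}\|\lambda(s)\|^2$ as $s\to\infty$ is at most zero, since otherwise $\|\lambda\|^2$ would become negative. Thus $\int_0^\infty tE\le CR^2$, and \eqref{eq:boot} with $i=2$ completes the proof of \eqref{eq:mean}. Finally, $E$ is nonincreasing, so $t^2E(t)\le\frac83\int_{t/2}^tsE(s)\,ds$. This gives the remaining claims.
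\end{proof}

Higher smoothness enters the main argument through the following scaling property.

\begin{lemma}\label{lem:N}
Let Assumption~\ref{as:smooth} hold with $k\ge2$. Fix $x\in\mathbb R^n$ and define
\[
B(e)=F(x+e)-F(x)-\nabla F(x)^\top e,\qquad N(e)=B(e)+M\|e\|^{k+1}.
\]
Then, for all $e,e'\in\mathbb R^n$ and $\theta\in\mathbb R$,
\[
N(\theta e)\le C(\theta^2+|\theta|^{k+1})N(e),\qquad N(e+e')\le C\big(N(e)+N(e')\big).
\]
\end{lemma}
\begin{proof}
Since $D^kF$ is $M$-Lipschitz, $B(\theta e)$ differs from its Taylor polynomial $\sum_{i=2}^ka_i\theta^i$ by at most $M\|\theta e\|^{k+1}$. Convexity gives $0\le B(\theta e)\le B(e)$ for $0\le\theta\le1$, so the polynomial is bounded by $N(e)$ in absolute value on $[0,1]$. All norms on the polynomials of degree at most $k$ are equivalent, and therefore $|a_i|\le CN(e)$. This proves the first inequality. The second follows from the first and from $N(e+e')\le\frac12N(2e)+\frac12N(2e')$.
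\end{proof}

\begin{remark}
By \eqref{eq:mean}, the root mean square of $\|y\|$ over $[t,2t]$ is $o(t^{-3/2})$ for every $k$ and $d$. Any slower pointwise rate must therefore be caused by bursts that occupy a small fraction of the time. The next two sections determine how high these bursts can be.
\end{remark}

\section{Polynomial Convergence by a Dimension Count}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:convex}--\ref{as:smooth} hold, and let $\gamma=\gamma(k,d)$. Every trajectory of \eqref{eq:alg} satisfies
\[
\|Tx(t)-b\|=o(t^{-\gamma})\qquad\text{as }t\to\infty .
\]
Moreover, there is a constant $C$, depending only on $l,\alpha,\kappa_1,\kappa_2$ and $k$, such that
\begin{equation}\label{eq:upper}
\|Tx(t)-b\|^2\le C^{d}R^2\,(1+MR^{k-1})\,t^{-2\gamma}\qquad\text{for all }t>0 .
\end{equation}
\end{theorem}

\begin{proof}
We work with \eqref{eq:err}. Put $\varrho(t)=t\|\dot z(t/2)\|$. By Lemma~\ref{lem:vel}, $\varrho\le CR$ and $\varrho(t)\to0$. Since $\|y\|\le\|\dot z\|$, that lemma proves the theorem for $k=1$, and it proves \eqref{eq:upper} for $t\le8^k$.

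Let $k\ge2$ and $t\ge8^k$. Set $\eps=\|\dot z(t/2)\|$, which we may assume positive, and
\[
\tau_0=t^{1-1/k}\le\frac t8,\qquad
K_0=\frac{3\eps^2}{\tau_0}+M\eps^{k+1}\tau_0^{k-1}=\varrho(t)^2\big(3+M\varrho(t)^{k-1}\big)\,t^{-3+1/k}.
\]
Steps 1--3 show that
\begin{equation}\label{eq:goal}
\|y(t)\|^2\le C^dK_0,
\end{equation}
which proves the theorem for $d\ge2$. Step 4 treats $d=1$.

\medskip\noindent\textbf{Step 1}: selection of time scales.

We look backward from time $t$. For $0\le s\le4\tau_0$, define
\begin{gather*}
\Delta(s)=x(t-s)-x(t),\qquad \Lambda(s)=\lambda(t-s)-\lambda(t),\qquad Y(s)=y(t-s),\\
v(s)=\dot x(t-s),\qquad v_0=v(0),\qquad \Phi(s)=\int_{t-s}^t\phi,\qquad
h(s)=\int_0^s\Big(\tfrac12\|v-v_0\|^2+\Phi\Big).
\end{gather*}
The functions $\Phi$ and $h$ are nondecreasing. By \eqref{eq:diss}, $\|v\|\le\eps$ and $\Phi\le\eps^2/2$. Thus $h(s)\le3\eps^2s$, and $h(s)\le K_0s^2$ on $[\tau_0,4\tau_0]$.

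Let $A\ge2$ be a large constant, to be fixed in Step 3, and put $K_j=A^jK_0$. If $\tau_0<A$, then $\|y(t)\|^2\le\eps^2\le AK_0$. If $\tau_0\ge A$ and $h(A)<K_{d+1}A^2$, then Lemma~\ref{lem:obs} gives
\[
\|y(t)\|^2\le C\Phi(1)\le Ch(2)\le CA^{d+3}K_0 .
\]
In both cases \eqref{eq:goal} holds. We assume that neither case occurs and derive a contradiction.

For $1\le j\le d+1$, let $\tau_j$ be the largest $s\in[A,\tau_0]$ with $h(s)\ge K_js^2$. Put $H_j=K_j\tau_j^2$ for $0\le j\le d+1$. For $j\ge1$ we have $h(\tau_j)=H_j$ and $h(s)\le K_js^2$ on $[\tau_j,4\tau_0]$. It follows that $\tau_j\le\tau_{j-1}$ and $H_j\le h(\tau_{j-1})\le H_{j-1}$. Consequently,
\begin{equation}\label{eq:scales}
A\le\tau_j\le A^{-1/2}\tau_{j-1}.
\end{equation}

\medskip\noindent\textbf{Step 2}: estimates at one scale.

Fix $1\le j\le d+1$ and write $\tau=\tau_j$, $H=H_j$. The constants $c,C$ in this step and the next do not depend on $A$ or $j$. We have $\Phi(2\tau)\le h(4\tau)/(2\tau)\le8H/\tau$. Also $\Lambda'=-Y$ and $\Delta'=-v$. Lemma~\ref{lem:obs} and the Cauchy--Schwarz inequality therefore give, for $0\le s\le2\tau$,
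\begin{equation}\label{eq:small}
\|Y(s)\|^2+\int_0^s\|Y\|^2\le\frac{CH}{\tau},\qquad
\|\Lambda(s)\|^2\le CH,\qquad
\|\Delta(s)+sv_0\|^2\le C\tau H .
\end{equation}

Let $B$ and $N$ be the functions of Lemma~\ref{lem:N} at the point $x(t)$. By \eqref{eq:err},
\begin{equation}\label{eq:gradB}
\nabla B(\Delta(s))=-(v(s)-v_0)-T^\top\Lambda(s).
\end{equation}
Hence $\frac d{ds}B(\Delta(s))=(v-v_0)^\top v+\Lambda^\top Tv$. The identity in \eqref{eq:diss} and the relation $Y'=-Tv$ give
\begin{align*}
(v-v_0)^\top v&=\tfrac12\|v-v_0\|^2+\Phi+\tfrac12\|Y(0)\|^2-\tfrac12\|Y\|^2,\\
\Lambda^\top Tv&=-\|Y\|^2-(\Lambda^\top Y)' .
\end{align*}
Integrating, we obtain
\begin{equation}\label{eq:identity}
B(\Delta(s))=h(s)+\frac s2\|Y(0)\|^2-\frac32\int_0^s\|Y\|^2-\Lambda(s)^\top Y(s).
\end{equation}
By \eqref{eq:small} and $\tau\ge A$, the last two terms are at most $CHA^{-1/2}$ in absolute value.

Since $h(2\tau)\le4H$, there is $s\in[\tau,2\tau]$ with
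\begin{equation}\label{eq:goods}
\|v(s)-v_0\|^2\le 8H/\tau .
\end{equation}
Fix this $s$ and write $\Delta=\Delta(s)$. We have $H\le h(s)\le4H$ and $M\|\Delta\|^{k+1}\le M(2\tau\eps)^{k+1}\le CK_0\tau^2\le CH$. For large $A$, \eqref{eq:identity} thus yields
\begin{equation}\label{eq:BN}
B(\Delta)\ge H/2,\qquad N(\Delta)\le CH .
\end{equation}
Finally, $T\Delta=Y(s)-Y(0)$, so that
\begin{equation}\label{eq:normal}
\|T\Delta\|^2+\|\Delta-P\Delta\|^2\le CH/\tau .
\end{equation}
Therefore $N(\Delta-P\Delta)\le\frac{\bar l}2\|\Delta-P\Delta\|^2+M\|\Delta\|^{k+1}\le CH$, and Lemma~\ref{lem:N} gives
\begin{equation}\label{eq:NP}
N(P\Delta)\le CH .
\end{equation}

\medskip\noindent\textbf{Step 3}: each scale produces a new feasible direction.

We construct subspaces $S_j\subset\ker T$ of dimension $j$, with orthogonal projections $\Pi_j$, such that
\begin{equation}\label{eq:ind}
N(\tau_j\Pi_jv_0)\le C_*H_j,\qquad
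N(e)\le C_*H_j\quad\text{for all }e\in S_j\text{ with }\|e\|^2\le\tau_jH_j .
\end{equation}
The constant $C_*$ is specified below. We will choose $A$ so that $\eta:=C_*A^{-1/2}\le1$, and the constants $c,C$ will not depend on $C_*$. Start with $S_0=\{0\}$.

Suppose that $S_{j-1}$ has been constructed. Write $\Pi=\Pi_{j-1}$ and use the notation of Step 2. Apply Lemma~\ref{lem:N} to \eqref{eq:ind} at index $j-1$, first with $\theta=\tau/\tau_{j-1}$ and then with $\theta^2=\tau H/(\tau_{j-1}H_{j-1})$. Both factors are at most one. By \eqref{eq:scales},
\begin{equation}\label{eq:old}
N(\tau\Pi v_0)\le C\eta H,\qquad
N(e)\le C\eta H\quad\text{for all }e\in S_{j-1}\text{ with }\|e\|^2\le\tau H .
\end{equation}
Now $\Pi\Delta=-s\Pi v_0+\Pi(\Delta+sv_0)$. Hence \eqref{eq:small}, \eqref{eq:old} and Lemma~\ref{lem:N} give $N(\Pi\Delta)\le C\eta H$. This is at most $H/4$ if $\eta$ is small.

Put $e_*=P\Delta-\Pi\Delta$. This vector lies in $\ker T$ and is orthogonal to $S_{j-1}$. Using \eqref{eq:BN}, convexity of $B$, \eqref{eq:gradB}, \eqref{eq:goods} and \eqref{eq:normal}, we find
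\begin{align*}
\frac H4\le B(\Delta)-B(\Pi\Delta)&\le\nabla B(\Delta)^\top(\Delta-\Pi\Delta)\\
&=-(v(s)-v_0)^\top(\Delta-\Pi\Delta)-\Lambda(s)^\top T\Delta
\le C\sqrt{H/\tau}\,\|e_*\|+CHA^{-1/2}.
\end{align*}
For large $A$ it follows that $\|e_*\|^2\ge c\tau H$. Also $N(e_*)\le CH$ by \eqref{eq:NP} and Lemma~\ref{lem:N}.

Let $S_j=S_{j-1}\oplus\mathbb Re_*$. A vector $e\in S_j$ with $\|e\|^2\le\tau H$ has the form $e'+\theta e_*$, where $e'\in S_{j-1}$, $\|e'\|^2\le\tau H$ and $|\theta|\le C$. Thus $N(e)\le CH$, by \eqref{eq:old} and $\eta\le1$. Since $P\Delta\in S_j\subset\ker T$, we have $\Pi_j\Delta=P\Delta$, and so
\[
s\Pi_jv_0=\Pi_j(\Delta+sv_0)-P\Delta .
\]
The bound just proved, together with \eqref{eq:small}, \eqref{eq:NP} and Lemma~\ref{lem:N}, gives $N(\tau\Pi_jv_0)\le CH$.

The constants in these two bounds do not depend on $C_*$, $A$ or $j$. Let $C_*$ be the larger of them, and then fix $A$ large enough for all the requirements above. This proves \eqref{eq:ind}. For $j=d+1$ we obtain a subspace of $\ker T$ of dimension $d+1$, which is impossible. Hence \eqref{eq:goal} holds.

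\medskip\noindent\textbf{Step 4}: when $d=1$ and $k\ge2$.

The Hessian of $F$ is Lipschitz with a constant $M_2\le CM^{1/(k-1)}$. This is immediate for $k=2$. For $k\ge3$ it follows by applying, along lines, the Landau--Kolmogorov inequality on $\mathbb R$ \cite{kolmogorov},
\[
\|\varphi'\|_\infty\le C_i\|\varphi\|_\infty^{1-1/i}\|\varphi^{(i)}\|_\infty^{1/i},\qquad i=k-1 .
\]

Let the unit vector $e$ span $\ker T$. Write $x=ue+x_\perp$ with $x_\perp\perp e$, and let $q(x)=\nabla^2F(x)e$. Take any $t\ge2$ and $s\in[t/2,t]$, and again put $\eps=\|\dot z(t/2)\|$. Then $\|x_\perp(s)\|\le C\|y(s)\|\le C\eps$ and $|e^\top\nabla F(x(s))|=|\dot u(s)|\le\eps$. The point $\hat x=u(s)e+x_\perp(t)$ satisfies $\|\hat x-x(s)\|\le C\eps$. Consider
\[
G(a)=e^\top\big(\nabla F(x(t)+a)-\nabla F(\hat x+a)\big),\qquad a\in\mathbb R^n .
\]
Since $x(t)-\hat x$ is parallel to $e$, convexity shows that $G$ does not change sign. Its gradient is $2M_2$-Lipschitz, and $|G(0)|\le C\eps$. A nonnegative function $G$ with $K$-Lipschitz gradient satisfies $\|\nabla G\|^2\le2KG$ (Glaeser's inequality \cite{glaeser}). Hence $\|q(x(t))-q(\hat x)\|^2\le CM_2\eps$. We also have $\|q(\hat x)-q(x(s))\|^2\le\bar lM_2\|\hat x-x(s)\|$. Therefore
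\begin{equation}\label{eq:q}
\|q(x(t))-q(x(s))\|^2\le CM_2\eps .
\end{equation}

Along the trajectory, $q\dot u=\dot g-\nabla^2F\,\dot x_\perp$ and $\|\dot x_\perp\|\le C\|\dot y\|$. By \eqref{eq:diss},
\[
\|q\|^2\|\dot z\|^2=\|q\|^2\big(\dot u^2+\|\dot x_\perp\|^2+\|y\|^2\big)\le C(\phi+\|y\|^2).
\]
By Lemma~\ref{lem:obs}, the integral of the right side over $[t/2,t]$ is at most $C\eps^2$. Use \eqref{eq:q} and $|\dot u(t)|\le\|\dot z(s)\|\le\eps$, and average over $s$. This gives
\begin{equation}\label{eq:input}
\|q(x(t))\dot u(t)\|^2\le C\Big(\frac{\eps^2}t+M_2\eps^3\Big)=C\varrho(t)^2\big(1+M_2\varrho(t)\big)t^{-3}.
\end{equation}

This quantity is the input to the system
\[
\ddot x_\perp=-(I-P)\nabla^2F\,\dot x_\perp-T^\top Tx_\perp-(I-P)q\dot u .
\]
Here $\dot x_\perp^\top\nabla^2F\,\dot x_\perp\ge\alpha\kappa_1\|\dot x_\perp\|^2$, $\|\nabla^2F\|\le\bar l$ and $\|Tx_\perp\|^2\ge\kappa_1\|x_\perp\|^2$. As in \cite{qu}, we use a Lyapunov function with a cross term,
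\[
U=\tfrac12\|\dot x_\perp\|^2+\tfrac12\|Tx_\perp\|^2+c_0x_\perp^\top\dot x_\perp .
\]
For a small constant $c_0>0$, it is comparable to $\|\dot x_\perp\|^2+\|y\|^2$, and Young's inequality gives $\dot U\le-cU+C\|q\dot u\|^2$. For $t\ge4$ we conclude that
\[
\|y(t)\|^2\le CR^2\exp(-ct)+C\sup_{[t/2,t]}\|q\dot u\|^2 .
\]
Both claims follow from \eqref{eq:input}, because $\varrho\to0$, $\varrho\le CR$ and $M_2R\le C(1+MR^{k-1})$.
\end{proof}

\begin{remark}
Following an excess quantity such as $h(s)/s^2$ through decreasing scales is an idea from regularity theory \cite{campanato}. In the proof above the excess is allowed to grow, but each large increase uses up one dimension of $\ker T$. This is the origin of the factor $C^d$. The bound \eqref{eq:upper} has no further dependence on $n$ or $m$.
\end{remark}

\section{Lower Bounds by Prescribed Trajectories}

\begin{theorem}\label{thm:lower}
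Fix $T\in\mathbb R^{m\times n}$ with $1\le m<n$ satisfying Assumption~\ref{as:rank}, a vector $b$, numbers $\alpha,l,M>0$ and an integer $k\ge1$. Let $\gamma=\gamma(k,d)$.
\begin{enumerate}
\item[(i)] For every positive function $\omega(t)=o(t^{-\gamma})$, there are a function $f$ satisfying Assumptions~\ref{as:convex}, \ref{as:sol} and \ref{as:smooth} and a trajectory of \eqref{eq:alg} such that
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\frac{\|Tx(t)-b\|}{\omega(t)}=\infty .
\end{equation}
\item[(ii)] There is $c>0$ with the following property. For every $t\ge1$, there are a $(c/t)$-strongly convex function $f$ satisfying the same assumptions and a trajectory with $R\le1$ such that $\|Tx(t)-b\|\ge ct^{-\gamma}$.
\item[(iii)] Let $d\ge2$, and let $\omega>0$ satisfy $\omega(t)=o(t^{-\gamma'})$ for every $\gamma'<3/2$. Then \eqref{eq:limsup} holds for a trajectory of some $f\in C^\infty$ that satisfies Assumptions~\ref{as:convex} and \ref{as:sol} and has bounded derivatives of every order at least two.
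\end{enumerate}
\end{theorem}

The mechanism for $d\ge2$ is as follows. The state moves along one feasible direction with speed $\eps\approx1/t$. It meets a layer of width $\delta\approx\eps^{1/k}$, the thinnest across which the construction can change the gradient by $\eps$. The layer deflects the state into a second feasible direction, whose curvature is $\theta=\eps/\delta$. Convexity permits a coupling of size $\sqrt\theta$ between this direction and a constrained one. The resulting violation is $\eps\sqrt\theta\approx t^{-3/2+1/(2k)}$. To make this exact, we prescribe the multiplier and solve for the other variables and the forces, as in trajectory planning for flat systems \cite{fliess}.

\begin{proof}
We prove (i) in five steps and obtain (ii) and (iii) in a sixth.

\medskip\noindent\textbf{Step 1}: reduction to one constraint.

There are three cases:
\[
\text{(a) } d\ge2;\qquad\text{(b) } d=1,\ k=1;\qquad\text{(c) } d=1,\ k\ge2 .
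\]
After a translation and a singular value decomposition, we may assume that $b=0$ and that each constraint fixes one coordinate. Choose one constraint $\sigma w=0$, where $\sigma>0$, and two free coordinates $u,v$. In cases (b) and (c) there is only one free coordinate $u$, and all terms and equations for $v$ are to be omitted. We add the squares of the remaining coordinates to the objective, and start these coordinates and the remaining multipliers at zero, where they stay. It remains to study
\begin{equation}\label{eq:three}
\dot u=-f_u,\qquad\dot v=-f_v,\qquad\dot w=-f_w-\sigma\lambda-\alpha\sigma^2w,\qquad\dot\lambda=\sigma w ,
\end{equation}
where subscripts denote partial derivatives.

We will construct a convex $f$ on the cube $Q=\{|u|,|v|,|w|\le1/4\}$, with $\nabla f(0)=0$ and with $\|f\|_{C^{k+1}}$ bounded independently of $\sigma$ and $\alpha$. The primal trajectory $x=(u,v,w)$ will stay in the ball of radius $1/5$.

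Such an $f$ can be extended by a standard cutoff. Let $\chi_0$ be smooth, equal to one for $\|x\|\le0.23$ and zero for $\|x\|\ge0.24$. Let $\zeta_0$ be smooth and convex, equal to zero on $(-\infty,0.21^2]$, and of slope one on $[0.22^2,\infty)$. For $C_0$ large in terms of the bound on $\|f\|_{C^2}$, the function $\chi_0f+C_0\zeta_0(\|x\|^2)$ has Hessian at least $\nabla^2f$ for $\|x\|<0.23$ and at least $I$ for $\|x\|\ge0.22$. It agrees with $f$ near the trajectory and the origin. Its derivatives of orders $2,\dots,k+1$ are bounded independently of $\sigma$ and $\alpha$.

Finally, if $z(t)$ solves \eqref{eq:alg} for the data $(f,T/\kappa,\kappa\alpha)$, then $z(\kappa t)$ solves it for $(\kappa f,T,\alpha)$. We may therefore fix a small $\kappa\in(0,1]$ and carry out the construction for $(T/\kappa,\kappa\alpha)$ and $\omega(\cdot/\kappa)$. This achieves the prescribed $l$ and $M$.

Below, $c$ and $C$ may depend on $\sigma$, $\alpha$ and the order of the derivative being estimated.

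\medskip\noindent\textbf{Step 2}: a convex background function.

Fix smooth functions on $\mathbb R$ with the following properties:
\begin{itemize}
\item $\psi=0$ on $(-\infty,-2]$, $\psi''>0$ on $(-2,2)$, and $\psi'=1$ on $[2,\infty)$;
\item $\zeta$ is convex, $\zeta=0$ on $(-\infty,1/9]$, and $\zeta'=1$ on $[1/4,\infty)$;
\item $\beta$ is supported in $(-1,1)$, and $\beta(\xi)=\xi$ near zero;
\item $\chi$ is supported in $(1/2,2)$, and $\chi=1$ on $[3/4,5/4]$.
\end{itemize}
For $j\ge1$, let $r_j=10^{-j}$ and $\zeta_j(s)=r_j^2\zeta(s/r_j^2)$. In Step 5 we choose positive numbers $\eps_j,\delta_j$ such that, with $\theta_j=\eps_j/\delta_j$,
\begin{equation}\label{eq:param}
\delta_j\le r_j/4,\qquad\theta_j\le1,\qquad\eps_{j+1}\le\eps_j/2,\qquad\theta_{j+1}\le\theta_j/2 .
\end{equation}
In case (a) we also require
\begin{equation}\label{eq:nest}
\delta_j^2\le r_i^2\delta_i/50\qquad\text{for all }i<j .
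\end{equation}
Define
\[
\Psi_j=\eps_j\,\zeta_j\Big(u^2+\frac{(1+u^2)v^2}{\delta_j}\Big)+\eps_j\delta_j\,\psi\Big(\frac{u-r_j}{\delta_j}\Big),\qquad
\Psi=(1+u^2)w^2+\sum_{j\ge1}\Psi_j .
\]
The series will converge in $C^{k+1}(Q)$. For $|u|\le1/4$, the Hessian form of $(1+u^2)w^2$ in a direction $(e_1,e_2,e_3)$ is
\[
2w^2e_1^2+8uwe_1e_3+2(1+u^2)e_3^2\ge w^2e_1^2+e_3^2 .
\]
The same computation applies to $(1+u^2)v^2$. Hence all terms of $\Psi$ are convex on $Q$.

Fix $j$, drop this index, and put $\xi=(u-r)/\delta$. We call $\{r/2\le u\le2r\}$ the $j$th \emph{slab} and $\{|\xi|\le1\}$ the $j$th \emph{window}. Different slabs are disjoint. On the slab, $\zeta_j$ is in its affine range, so
\begin{equation}\label{eq:hess}
\nabla^2\Psi\succeq\operatorname{diag}\big(2\eps+\theta v^2+w^2+\theta\psi''(\xi),\ \theta,\ 1\big).
\end{equation}
In particular, $\nabla^2\Psi\succeq c\theta I$ on the window.

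Consider the part of the slab where $|v|\le\delta$. For $i<j$ we have $u\le r_i/5$, so $\Psi_i$ vanishes there; in case (a) this uses \eqref{eq:nest}. For $i>j$, both $\zeta_i$ and $\psi$ are in their ranges of slope one. On this set, therefore,
\begin{equation}\label{eq:local}
\Psi=(1+u^2)(w^2+\bar\theta v^2)+\bar\eps u^2+(\bar\eps-\eps)u+\eps\delta\psi(\xi)+\text{const},
\end{equation}
where $\bar\eps=\sum_{i\ge j}\eps_i\in[\eps,2\eps]$ and $\bar\theta=\sum_{i\ge j}\theta_i\in[\theta,2\theta]$.

\medskip\noindent\textbf{Step 3}: the trajectory.

Let $u(t)$ solve $\dot u=-\Psi_u(u,0,0)$ with $u(0)=1/5$. The right side is negative for $u>0$ and vanishes at zero, so $u(t)$ decreases to zero without reaching it. By \eqref{eq:local}, on the $j$th slab,
\[
\dot u=-\eps W(\xi),\qquad W=\psi'(\xi)+(2u+1)\bar\eps/\eps-1\le3 .
\]
Hence the time $t_j$ at which $u=r_j$ satisfies
\begin{equation}\label{eq:time}
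t_j\ge r_j/(3\eps_j).
\end{equation}
Call a function of $\xi\in[-1,1]$ \emph{tame} if it and each of its derivatives are bounded by a constant $C$, uniformly over $j$ and all admissible parameters. The function $W$ is tame, and $W(0)\ge\psi'(0)>0$. In the window, $d/dt=\theta\mathcal D$ with $\mathcal D=-W\,d/d\xi$.

Outside the windows we prescribe $v=w=\lambda=0$. In the $j$th window we prescribe
\begin{equation}\label{eq:traj}
\lambda=a\beta(\xi),\qquad w=\bar w(u):=\frac{a\theta}{\sigma}\mathcal D\beta ,
\end{equation}
where the amplitude $a\in(0,1]$ and the coordinate $v$, with $|v|\le\delta$, are given in Step 4. Then $\dot\lambda=\sigma w$, and
\begin{equation}\label{eq:peak}
|\sigma w(t_j)|=a\theta W(0)\ge ca\theta .
\end{equation}

We seek $f=\Psi+\sum_jp_j$, where $\nabla p_j$ vanishes outside the $j$th slab and also on the $u$-axis outside the $j$th window. Then \eqref{eq:three} holds outside the windows, since $\Psi$ is even in $v$ and in $w$. By \eqref{eq:local}, it holds in the window if $p=p_j$ satisfies, along the prescribed curve,
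\begin{equation}\label{eq:force}
p_u=-2u(w^2+\bar\theta v^2),\qquad p_v=-\dot v-2(1+u^2)\bar\theta v,\qquad p_w=aV(\xi),
\end{equation}
where
\[
V=-\sigma\beta-\frac\theta\sigma(2+2u^2+\alpha\sigma^2)\mathcal D\beta-\frac{\theta^2}\sigma\mathcal D^2\beta .
\]
The function $V$ is tame and supported in $(-1,1)$.

\medskip\noindent\textbf{Step 4}: producing the forces without losing convexity.

Put $\eta=c_0r^2$, where $c_0\in(0,1]$ is a small constant depending only on $\sigma$ and $\alpha$. Given tame functions $Z,G_1,G_2$ supported in $(-1,1)$ and extended by zero, define
\begin{equation}\label{eq:rho}
\rho(u,s)=\eta\eps\delta\Big[\int_{-1}^{\xi}(G_1+\eta Z'G_2)+G_2(\xi)\,\beta\Big(\frac s\delta-\eta Z(\xi)\Big)\Big].
\end{equation}
Direct differentiation shows that $\nabla\rho=\eta\eps(G_1,G_2)$ on the curve $s=\eta\delta Z(\xi)$, and that $\nabla\rho=0$ outside the window. Moreover,
\begin{equation}\label{eq:rhobound}
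\|D^i\rho\|\le C\eta\eps\delta^{1-i}\qquad(i\ge0).
\end{equation}
In particular, $\|\nabla^2\rho\|\le C\eta\theta$.

\emph{Case (a).} Take
\[
a=\eta^2\delta\sqrt\theta,\qquad v=\eta\delta V(\xi)\ \text{ along the curve},\qquad p(u,v,w)=\eta\sqrt\theta\,\chi(u/r)\,vw+\rho(u,v).
\]
Since $\chi(u/r)=1$ in the window, the third equation of \eqref{eq:force} holds. The other two become
\[
\rho_u=-2u(w^2+\bar\theta v^2),\qquad\rho_v=-\dot v-2(1+u^2)\bar\theta v-\eta\sqrt\theta\,w .
\]
Along the curve, $w=\eta^2\eps\sqrt\theta\,\mathcal D\beta/\sigma$, $\theta v=\eta\eps V$ and $\dot v=\eta\eps\mathcal DV$. Both right sides are therefore $\eta\eps$ times tame functions supported in $(-1,1)$. We obtain $\rho$ from \eqref{eq:rho} with $Z=V$.

The Hessian form of the first term of $p$ is
\[
\eta\sqrt\theta\,\big[r^{-2}\chi''vw\,e_1^2+2r^{-1}\chi'(we_1e_2+ve_1e_3)+2\chi e_2e_3\big].
\]
Its absolute value is at most $Cc_0\big[(\theta v^2+w^2)e_1^2+\theta e_2^2+e_3^2\big]$.

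\emph{Case (b).} Take $a=\eta\eps$. Then $\bar w=\eta\delta Z$ with $Z=\theta^2\mathcal D\beta/\sigma$. The required values of $p_u$ and $p_w$ are $\eta\eps$ times tame functions supported in $(-1,1)$. We take $p=\rho(u,w)$ from \eqref{eq:rho}.

\emph{Case (c).} Take $\delta=r/4$, $a=\eta\sqrt\eps$ and
\[
p(u,w)=aV\cdot(w-\bar w(u))+\int_0^u\big(aV\bar w'-2s\bar w^2\big)\,ds ,
\]
where $V$ and $\bar w$ are regarded as functions of the first coordinate and extended by zero. Then \eqref{eq:force} holds on the curve, $\nabla p=0$ outside the window, and
\[
p_{ww}=0,\qquad|p_{uw}|\le Cc_0\sqrt\eps,\qquad|p_{uu}|\le Cc_0(\sqrt\eps\,|w|+\eps).
\]

In each case, comparison with \eqref{eq:hess} shows that $\nabla^2p\succeq-\frac12\nabla^2\Psi$ on the slab if $c_0$ is small. The slabs are disjoint, so
\begin{equation}\label{eq:convex}
\nabla^2f\succeq\tfrac12\nabla^2\Psi\succeq0\qquad\text{on }Q .
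\end{equation}
For small $c_0$ we also have $|v|\le\delta$ and $|w|\le r/4$ along the curve in the window. Thus \eqref{eq:local} applies, and the primal trajectory stays in the ball of radius $1/5$. All terms of $f$ have zero gradient at the origin, so the origin is a solution.

\medskip\noindent\textbf{Step 5}: choice of the parameters.

The function $p_j$ depends on later stages through $\bar\eps$ and $\bar\theta$, but the bounds above do not. We can therefore choose all parameters recursively and define the $p_j$ afterwards.

Consider cases (a) and (b). As a function of $(u,\tilde v)$, $\zeta_j(u^2+(1+u^2)\tilde v^2)$ equals $u^2+(1+u^2)\tilde v^2$ plus a constant plus a smooth compactly supported function. Substituting $\tilde v=v/\sqrt\delta$ and using \eqref{eq:rhobound}, we obtain
\[
\|\Psi_j\|_{C^{k+1}}+\|p_j\|_{C^{k+1}}\le C_j\big(\eps\delta^{-1}+\eps\delta^{-(k+1)/2}+\eps\delta^{-k}+\sqrt\theta\,\big),
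\]
where $C_j$ depends only on $j,k,\sigma,\alpha$. Choose $\nu\in(0,1]$ with $4C_j\sqrt\nu\le2^{-j}$, and with $\nu\le\theta_{j-1}/2$ if $j\ge2$. Set $\delta=(\eps/\nu)^{1/k}$. For small $\eps$ we have $\theta=\nu\delta^{k-1}\le\nu$, and hence
\begin{equation}\label{eq:sum}
\|\Psi_j\|_{C^{k+1}}+\|p_j\|_{C^{k+1}}\le2^{-j}.
\end{equation}
In case (c), the left side of \eqref{eq:sum} is at most $C_j\sqrt\eps$, and $\theta=4\eps/r$. In all three cases, the requirements \eqref{eq:param}, \eqref{eq:nest} and \eqref{eq:sum} on stage $j$ hold for every sufficiently small $\eps$. By \eqref{eq:sum}, $f$ has the smoothness required in Step 1.

The height of the peak in \eqref{eq:peak} is determined by
\[
a\theta=
\begin{cases}
\eta^2\nu^{1/(2k)}\,\eps^{3/2-1/(2k)}&\text{in case (a)},\\
\eta\nu\,\eps&\text{in case (b)},\\
(4\eta/r)\,\eps^{3/2}&\text{in case (c)}.
\end{cases}
\]
In each case this is $\eps^\gamma$ times a factor fixed before $\eps$. By \eqref{eq:time},
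\[
|\sigma w(t_j)|\ge c_j\,t_j^{-\gamma},
\]
where $c_j>0$ does not depend on $\eps_j$ or on later parameters. We take $\eps_j$ so small that, in addition, $t^\gamma\omega(t)\le c_j/j$ for all $t\ge r_j/(3\eps_j)$. Then $|\sigma w(t_j)|\ge j\,\omega(t_j)$. Since $t_j\to\infty$, this proves (i).

\medskip\noindent\textbf{Step 6}: parts (ii) and (iii).

For (ii), keep only the stage $j=1$ and replace $\zeta_1$ by the identity. The construction is otherwise unchanged, and \eqref{eq:hess} now holds on all of $Q$. By \eqref{eq:convex}, $f$ and its extension are $(\eps/2)$-strongly convex. Take $\eps=c'/t$, where $c'\le1/30$ is small enough for Step 5. The peak has height at least $c\eps^\gamma$, and by \eqref{eq:time} it occurs no earlier than time $t$. The rescaling in Step 1 only delays it and changes the constants. Restart the trajectory $t$ time units before the peak. The distance to the origin is nonincreasing, so the new initial state has $R\le1/5$.

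For (iii), use case (a) with $k=j$ at stage $j$. The choice of $\eps_j$ is possible because $\omega(t)=o(t^{-3/2+1/(2j)})$. Every term is smooth, and the terms of stage $j$ have $C^{j+1}$ norm at most $2^{-j}$. Hence $f\in C^\infty(Q)$, with $\|f\|_{C^2}$ bounded independently of $\sigma$ and $\alpha$. The extension in Step 1 is quadratic outside a ball, so it has bounded derivatives of every order at least two.
\end{proof}

The two theorems also describe the transient behavior under the hypotheses of \cite{li}.

\begin{corollary}\label{cor:mu}
Fix $T,b,\alpha,l,M,k$ as in Theorem~\ref{thm:lower}. Let $\mathcal W(t,\mu)$ be the supremum of $\|Tx(t)-b\|$ over all $\mu$-partially strongly convex functions satisfying Assumptions~\ref{as:convex}, \ref{as:sol} and \ref{as:smooth}, and over all initial states with $R\le1$. There are $c,C>0$, independent of $t$ and $\mu$, such that
\[
c\,t^{-\gamma(k,d)}\le\mathcal W(t,\mu)\le C\,t^{-\gamma(k,d)}\qquad\text{for }1\le t\le c/\mu .
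\]
The same holds for the class of $\mu$-strongly convex functions.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:upper}. If $\mu\le c/t$, the function in Theorem~\ref{thm:lower}(ii) is $\mu$-strongly convex, and hence satisfies Definition~\ref{def:partial}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:mu} is consistent with \cite[Theorem~1]{li}, which gives exponential convergence for each fixed $\mu>0$. It shows that, for $m<n$, no fixed penalty makes the approach to the feasible set exponential uniformly in $\mu$. Part (iii) of Theorem~\ref{thm:lower} shows further that, for $d\ge2$, infinite smoothness does not give the rate $t^{-3/2}$ even up to a power of $\log t$.
\end{remark}

\section{Applications to Distributed Optimization}
Suppose that $N\ge2$ agents minimize $\sum_{i=1}^Nf_i$ over $\mathbb R^d$, and that they communicate over a connected undirected graph with Laplacian $L$. Let $x$ stack the local variables $x_i\in\mathbb R^d$, and put $f(x)=\sum_if_i(x_i)$ and $\boldsymbol L=L\otimes I_d$. The distributed proportional-integral algorithm \cite{gharesifard}, with $\alpha>0$, is
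\begin{equation}\label{eq:PI}
\dot x=-\nabla f(x)-\alpha\boldsymbol Lx-\boldsymbol L\lambda,\qquad\dot\lambda=\boldsymbol Lx .
\end{equation}

\begin{corollary}\label{cor:PI}
Suppose that each $f_i$ is convex, that $\nabla f_i$ and $D^kf_i$ are globally Lipschitz, and that $\sum_if_i$ has a minimizer. Then every trajectory of \eqref{eq:PI} satisfies
\[
\max_{i,j}\|x_i(t)-x_j(t)\|=o\big(t^{-\gamma(k,d)}\big).
\]
\end{corollary}
\begin{proof}
As in \cite{li}, we remove the zero eigenvalue of $L$. Write $L=Q_1\Sigma Q_1^\top$, where $Q_1$ has $N-1$ orthonormal columns and $\Sigma$ is diagonal and positive definite. Put
\[
T=(\Sigma Q_1^\top)\otimes I_d,\qquad\lambda'=(Q_1^\top\otimes I_d)\lambda,\qquad\alpha'=\alpha/\|L\| .
\]
Then $T$ has full row rank, $\ker T$ is the $d$-dimensional consensus subspace, and $T^\top T=\boldsymbol L^2$. The pair $(x,\lambda')$ solves \eqref{eq:alg} with $b=0$, penalty $\alpha'$ and objective
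\[
f(x)+\tfrac12x^\top(\alpha\boldsymbol L-\alpha'\boldsymbol L^2)x .
\]
The added quadratic is convex and vanishes on $\ker T$. Theorem~\ref{thm:upper} therefore applies, and $\|x_i-x_j\|$ is at most a constant times $\|Tx\|$.
\end{proof}

For example, under these hypotheses, scalar agents whose costs have Lipschitz second derivatives reach consensus at the rate $o(t^{-3/2})$. The objectives of Theorem~\ref{thm:lower} are not constructed as sums of local costs, so we do not claim that Corollary~\ref{cor:PI} is sharp.

\section{Conclusion}
We determined the sharp rate at which the augmented primal-dual gradient algorithm approaches the feasible set, for solvable convex problems with linearly independent equality constraints, a Lipschitz gradient and a Lipschitz $k$th derivative. The exponent is $3/2-1/(2k)$, except that it is $3/2$ when the feasible set is a line and $k\ge2$. Partial strong convexity with modulus $\mu$ does not improve the order of the worst case before times of order $1/\mu$. Two questions remain open: whether the factor $C^d$ in Theorem~\ref{thm:upper} can be removed, and whether the exponents are sharp for the separable objectives of distributed optimization.

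\end{document}
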